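\documentclass{article}
\usepackage[margin=1.125in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PR}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\hM}{\hat{\mathbf{M}}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
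\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\had}{\circ}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}[1]{\|#1\|}
\newcommand{\fro}[1]{\|#1\|_F}
\newcommand{\mx}[1]{\|#1\|_{\max}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Elementary proofs for weighted matrix completion\\ from deterministic sampling patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foucart, Needell, Pathak, Plan and Wootters bounded the weighted error with which a debiased projection recovers a low-rank matrix from a fixed set of noisy entries. We prove their theorem from first principles in about a page, with the same constants and the same failure probability. The proof uses the Cauchy--Schwarz inequality and the moments of a scalar Gaussian in place of max-norm factorization and matrix concentration. We also replace their lower-bound argument, which rests on a random packing and Fano's inequality, by a one-dimensional integral. The resulting bound holds for every sampling pattern and recovers or improves each of their lower-bound rates.
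\end{abstract}

\section{Introduction}

In \emph{matrix completion}, one sees the entries of a $d_1\times d_2$ matrix $\bM$ on a set $\Omega$, possibly with noise, and uses the fact that $\bM$ has low rank to estimate the others. Most of the theory takes $\Omega$ to be random. A fixed $\Omega$ may reveal far more about some entries than about others, so it is natural to measure the error of an estimate $\hM$ by $\fro{\bH\had(\bM-\hM)}$ for a weight matrix $\bH$ suited to $\Omega$.

Foucart, Needell, Pathak, Plan and Wootters~\cite{FNPPW} developed this idea for rank-one weights. Their main theorem \cite[Theorem 16]{FNPPW} bounds the error of a rescaled truncated SVD in terms of two computable parameters, $\lambda$ and $\mu$. They accompany it with a variant for approximately low-rank matrices and with lower bounds for two families of patterns. This paper concerns the proofs.

\begin{question}\label{q}
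Can these guarantees be obtained by short arguments that use only basic linear algebra and scalar probability?
\end{question}

\subsection{Background and motivation}

The proof of the main theorem in \cite{FNPPW} splits the error into a sampling term and a noise term, and bounds each by quoting a general result. The sampling term goes through the max-norm. It uses the Schur multiplier inequality and the factorization bound $\mx{\bM}\le\sqrt{\rank\bM}\,\|\bM\|_\infty$, which is usually derived from John's ellipsoid theorem~\cite{LMSS}. The noise term uses Tropp's inequality for matrix Gaussian series, proved in~\cite{Tropp12} from Lieb's concavity theorem.

The companion results need more. The approximately low-rank case uses Grothendieck's inequality. The lower bounds apply Fano's inequality to a packing built with the matrix Bernstein and Hanson--Wright inequalities, followed by a dyadic decomposition when the weights are uneven.

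\subsection{Our results}

We answer Question~\ref{q} affirmatively, using none of these tools. Three observations take their place.
\begin{itemize}
\item For unit vectors $\bx,\by$, the matrix $\bx\by^T\had\bM$ has rank at most $\rank\bM$ and Frobenius norm at most $\|\bM\|_\infty$. This bounds the sampling term in one line.
\item A trace moment of the noise is a sum over walks whose steps are matched in pairs. The first step of a pair costs one row or column sum of variances, and the second step is forced. This bounds the noise term.
\item If $\bH\had\bM$ is constant on $r$ segments of each row, then estimating $\bM$ consists of $rd_1$ separate scalar problems. This gives the lower bounds.
\end{itemize}
The first two prove the main theorem of \cite{FNPPW} at full strength (Theorem~\ref{thm:main}). The techniques have precedents, which we describe in Section~\ref{sec:related}. Our versions of some secondary results differ from those printed in \cite{FNPPW}; see Remarks~\ref{rem:constraint} and~\ref{rem:diff}.

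\subsection{Organization}

Section~\ref{sec:prelims} fixes the model, Section~\ref{sec:results} summarizes the bounds, and Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the general upper and lower bounds, and Sections~\ref{sec:small} and~\ref{sec:large} apply them to the two case studies of \cite{FNPPW}. The entire proof of the main theorem is contained in Sections~\ref{sec:facts} and~\ref{sec:rank}.

\section{Set-up and Preliminaries}\label{sec:prelims}

\subsection{Notation}

The operator, Frobenius and entrywise maximum norms are $\op{\cdot}$, $\fro{\cdot}$ and $\|\cdot\|_\infty$, and $\ip{\bA}{\bX}=\tr(\bA^T\bX)$. The max-norm $\mx{\bX}$ is the minimum of $\|\bU\|_{2,\infty}\|\bV\|_{2,\infty}$ over factorizations $\bX=\bU\bV^T$, where $\|\cdot\|_{2,\infty}$ is the largest Euclidean norm of a row. Entrywise products and powers are written $\bA\had\bX$ and $\bX^{(t)}$. The indicator matrix of $\Omega$ is $\ind{\Omega}$, we put $\bX_\Omega=\ind{\Omega}\had\bX$, and $\bJ$ is an all-ones matrix.

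Let $\bD_\bx$ be the diagonal matrix with diagonal $\bx$. Since $\bx\by^T\had\bX=\bD_\bx\bX\bD_\by$, entrywise multiplication by a rank-one matrix does not increase rank.

A vector or matrix is \emph{flat} if the absolute values of its entries are within a constant factor of each other. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide constants that depend at most on that factor. Logarithms are natural.

\subsection{Formal set-up}

After transposing if necessary, assume $d_1\ge d_2$, and let $n=d_1+d_2$. Fix $\Omega\subseteq[d_1]\times[d_2]$ and a rank-one matrix $\bW$ with positive entries. Write
\[ \bH=\bW^{(1/2)}=\bh\bg^T, \qquad m=\fro{\bH}^2=\sum_{i,j}W_{ij}, \]
with $\bh,\bg$ positive. An algorithm receives $\bM_\Omega+\bZ_\Omega$, where the $Z_{ij}$ are independent $\mathcal N(0,\sigma^2)$ variables, and returns $\hM$. Its \emph{error} is $\fro{\bH\had(\bM-\hM)}$, and its \emph{normalized error} is the error divided by $\sqrt m$.

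The debiased data $\bB=\bH^{(-1)}\had(\bM_\Omega+\bZ_\Omega)$ satisfy
\begin{equation}\label{eq:split}
\bB-\bH\had\bM=\bE\had\bM+\bG,\qquad\text{where}\quad \bE=\bH^{(-1)}\had\ind{\Omega}-\bH,\quad \bG=\bH^{(-1)}\had\bZ_\Omega .
\end{equation}
The two parameters of \cite{FNPPW} are
\[ \lambda=\op{\bE},\qquad \mu^2=\text{the largest row or column sum of }\bW^{(-1)}\had\ind{\Omega}. \]

\subsection{Useful facts}\label{sec:facts}

By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\ip{\bA}{\bL\bR^T}=\ip{\bA\bR}{\bL}\le\op{\bA}\,\fro{\bL}\fro{\bR}.
\end{equation}
Given $\bX$, let the columns of $\bR$ be an orthonormal basis of its row space and let $\bL=\bX\bR$. Then \eqref{eq:cs} reads
\begin{equation}\label{eq:rank}
\ip{\bA}{\bX}\le\sqrt{\rank\bX}\;\op{\bA}\,\fro{\bX}.
\end{equation}

If $\xi$ is standard normal, then $\EE\xi^k$ is the number of \emph{pairings} (partitions into pairs) of $k$ objects. Let $G_e$ be independent centered Gaussian variables. Applying this fact to each distinct variable in a product gives Wick's formula
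\begin{equation}\label{eq:wick}
\EE\prod_{t=1}^{2p}G_{e_t}=\sum_{\pi}\ \prod_{\{s<t\}\in\pi}\Var(G_{e_s})\,\ind{e_t=e_s},
\end{equation}
where $\pi$ runs over the pairings of $[2p]$.

\section{Results}\label{sec:results}

For this overview we take $d_1=d_2=d\ge2$ and suppress constants. The formal statements follow in Sections~\ref{sec:upper}--\ref{sec:large}.

\subsection{General results}

\begin{theorem}[General bounds, informal]
Fix any $\Omega$ and $\bW$, and consider matrices of rank $r$ with entries in $[-\beta,\beta]$.

\textbf{Upper bound \cite{FNPPW}:} With probability at least $1-1/(2d)$, debiased projection has error
\[ \lesssim\ \beta r\lambda+\sigma\mu\sqrt{r\log d} \]
on all such matrices.

\textbf{Lower bound:} For every algorithm there is such a matrix on which, with probability at least $1/2$, the error is
\[ \gtrsim\ \min\Big\{\beta d\,\min_{i,j}\sqrt{W_{ij}},\ \sigma\sqrt r\,d/\mu\Big\}. \]
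\end{theorem}

These are Theorems~\ref{thm:main} and~\ref{thm:lower}. When $\mu\asymp\sqrt d$, the two noise terms agree up to a factor $\sqrt{\log d}$.

\subsection{Case studies}

The parameter $\lambda$ is typically small when $1/d\le W_{ij}\le1$ and each $(i,j)$ is sampled independently with probability $W_{ij}$, a model denoted $\Omega\sim\bW$. It is large when $\Omega$ is a graph whose leading eigenvalues $\lambda_1,\lambda_2$ are close. In these settings Theorem~\ref{thm:lower} gives the following lower bounds on the normalized error. Ours hold for all $r\le d$, while those of \cite{FNPPW} require $r$ below roughly $d^{1/3}$.

\begin{center}
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{lll}
Setting & Bound in \cite{FNPPW} & Bound here\\ \hline
$\Omega\sim\bW$, $\bW$ flat & $\min\Big\{\frac{\beta}{\sqrt{\log d}},\ \sigma\sqrt{\frac{rd}{m}}\Big\}$ & $\min\Big\{\beta,\ \sigma\sqrt{\frac{rd}{m}}\Big\}$\\
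$\Omega\sim\bW$ & $\min\Big\{\beta\sqrt{\frac{d}{m\log^3d}},\ \sigma\sqrt{\frac{rd}{m\log d}}\Big\}$ & $\min\Big\{\beta\sqrt{\frac dm},\ \sigma\sqrt{\frac{rd}{m}}\Big\}$\\
Graph, flat eigenvectors & $\min\Big\{\frac{\beta}{\sqrt{r\log d}},\ \sigma\sqrt{\frac{r}{\lambda_1-\lambda_2}}\Big\}$ & $\min\Big\{\beta,\ \sigma\sqrt{\frac{r}{\lambda_1-\lambda_2}}\Big\}$
\end{tabular}
\end{center}

\section{Related Work}\label{sec:related}

\subsection{Deterministic matrix completion}

Completion from a fixed pattern was studied by Heiman, Schechtman and Shraibman~\cite{HSS}, Lee and Shraibman~\cite{LS}, and Bhojanapalli and Jain~\cite{BJ}. The last of these bounds the sampling term by Cauchy--Schwarz for regular patterns and incoherent matrices. Debiased projection comes from \cite{FNPW,FNPPW}, and Chao, Huang and Needell~\cite{CHN} extended it to tensors.

We keep the splitting \eqref{eq:split} from \cite{FNPPW}, as well as the passage from operator norm to Frobenius norm, which already appears in Keshavan, Montanari and Oh~\cite{KMO}. Our observation about $\bx\by^T\had\bM$ is the one behind the comparison of rank and max-norm in Lee, Shraibman and \v Spalek~\cite{LSS}. There it is combined with a duality theorem that produces a factorization of $\bM$. The point here is that the error bound never needs that factorization. Inequality \eqref{eq:max} below is the easy direction of the same duality.

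\subsection{Norms of random matrices}

Lemma~\ref{lem:noise} is a known inequality: apart from its prefactor it is a special case of~\cite{Tropp12}. Other routes to bounds for general Gaussian or Rademacher series use the Golden--Thompson inequality~\cite{Oliveira}, integration by parts together with a trace inequality~\cite{vH}, or, recently, creation and annihilation operators~\cite{BKNPW}. Bounding each pairing separately is Buchholz's method~\cite{Buchholz}. For independent entries it needs no matrix inequality at all, and this shortcut may well be folklore. Counting walks is classical~\cite{FK}, and Bandeira and van Handel~\cite{BvH} obtain sharper estimates with a longer argument.

\subsection{Lower bounds}

Reducing to one scalar problem per coordinate is Assouad's idea~\cite{Assouad}. Test matrices with repeated columns are standard in matrix completion~\cite{KLT}. McRae and Davenport~\cite{MD} use Assouad's lemma under uniform random sampling, and Xi, Yu and Chen~\cite{XYC} obtain entrywise bounds under non-uniform random sampling by revealing one factor of the matrix. Lemma~\ref{lem:scalar} is an instance of the maximal leakage bound on Bayes risk~\cite{EVG}. We combine these ideas with a rescaling by $\bH^{(-1)}$, which lets one construction serve for all patterns and weights.

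\section{General Upper Bounds}\label{sec:upper}

\subsection{Bounds for rank-$r$ matrices}\label{sec:rank}

The estimator of \cite{FNPPW} for a matrix $\bM$ of rank $r$ is
\[ \hM=\bH^{(-1)}\had\argmin_{\rank\bX=r}\op{\bX-\bB}. \]
Whichever minimizer is chosen, $\hM$ has rank $r$ and, because $\bH\had\bM$ is a competitor,
\begin{equation}\label{eq:fit}
\op{\bH\had\hM-\bB}\le\op{\bH\had\bM-\bB}.
\end{equation}
Hence the following statement contains \cite[Theorem 16]{FNPPW}.

\begin{theorem}[Main theorem]\label{thm:main}
With probability at least $1-1/n$ over $\bZ$, the following holds for all $r$ and all $\bM$ of rank at most $r$. If $\hM$ has rank at most $r$ and satisfies \eqref{eq:fit}, then
\[ \fro{\bH\had(\bM-\hM)}\le 2\sqrt2\,r\lambda\|\bM\|_\infty+4\sqrt2\,\sigma\mu\sqrt{r\log n}. \]
\end{theorem}

We first deal with the noise.

\begin{lemma}\label{lem:noise}
Let $\bG\in\RR^{d_1\times d_2}$ have independent centered Gaussian entries whose variances sum to at most $\nu^2$ in each row and each column, where $\nu>0$. Then $\PR{\op{\bG}\ge x}\le2d_2\exp(-x^2/(2\nu^2))$ for all $x\ge0$.
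\end{lemma}

\begin{proof}
Index the entries of $\bG$ by the edges of the complete bipartite graph between rows and columns. Then $\tr\big((\bG^T\bG)^p\big)$ is the sum of $G_{e_1}\cdots G_{e_{2p}}$ over closed walks $v_0,\dots,v_{2p}$ that start at a column, where $e_t=\{v_{t-1},v_t\}$.

Take expectations using \eqref{eq:wick}, and fix the pairing $\pi$ and the start $v_0$. All terms are nonnegative, so we may drop the requirement that the walk be closed. Given $v_0,\dots,v_{t-1}$, step $t$ contributes one of two factors.
\begin{itemize}
\item If $t$ comes first in its pair, the factor is $\Var(G_{e_t})$. Its sum over $v_t$ is at most $\nu^2$.
\item If $t$ is paired with $s<t$, the factor is $\ind{e_t=e_s}$. Its sum over $v_t$ is at most $1$, since $e_s$ is already determined.
\end{itemize}
Summing over $v_{2p},v_{2p-1},\dots,v_1$ in that order gives at most $\nu^{2p}$. There are $d_2$ starts and $\EE\xi^{2p}$ pairings, so
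\[ \EE\op{\bG}^{2p}\le\EE\tr\big((\bG^T\bG)^p\big)\le d_2\,\EE(\nu\xi)^{2p}\qquad(p\ge0). \]
Summing the power series of $\cosh$ gives $\EE\cosh(u\op{\bG})\le d_2\,\EE\cosh(u\nu\xi)=d_2\exp(u^2\nu^2/2)$. Now take $u=x/\nu^2$ and apply Markov's inequality, using $\cosh(ux)\ge\frac12\exp(ux)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:noise} applies to the matrix $\bG$ in \eqref{eq:split} with $\nu=\sigma\mu$ (if $\sigma\mu=0$, then $\bG=0$). Thus
\begin{equation}\label{eq:event}
\op{\bG}\le2\sigma\mu\sqrt{\log n}
\end{equation}
except with probability at most $2d_2/n^2\le1/n$. This event does not involve $\bM$.

For unit vectors $\bx,\by$, the matrix $\bx\by^T\had\bM$ has rank at most $r$ and Frobenius norm at most $\|\bM\|_\infty$. By \eqref{eq:rank},
\[ \bx^T(\bE\had\bM)\by=\ip{\bE}{\bx\by^T\had\bM}\le\sqrt r\,\lambda\|\bM\|_\infty, \]
so $\op{\bE\had\bM}\le\sqrt r\,\lambda\|\bM\|_\infty$.

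Let $\bQ=\bH\had(\bM-\hM)$. The triangle inequality, \eqref{eq:fit} and \eqref{eq:split} give
\begin{equation}\label{eq:tri}
\op{\bQ}\le2\op{\bB-\bH\had\bM}\le2\op{\bE\had\bM}+2\op{\bG}.
\end{equation}
Since $\bQ$ has rank at most $2r$,
\[ \fro{\bQ}\le\sqrt{2r}\,\op{\bQ}\le2\sqrt{2r}\Big(\sqrt r\,\lambda\|\bM\|_\infty+2\sigma\mu\sqrt{\log n}\Big).\qedhere \]
\end{proof}

\begin{remark}[The factor $r$ is necessary]
Let $\bF$ be an $r\times r$ Hadamard matrix with $r\ge2$. The $r^2\times r^2$ sign matrices $\bM=\bF\otimes\bJ$ and $\bM'=\bJ\otimes\bF$ have rank $r$. Let $\Omega$ be the set where they agree, so that $\ind{\Omega}=(\bJ+\bF\otimes\bF)/2$, and let $\bW=\bJ/2$. Then $\lambda=r/\sqrt2$ and $\fro{\bH\had(\bM-\bM')}^2=2|\Omega^c|\ge r^4-r^3\ge(r\lambda)^2$. No algorithm can tell $\bM$ from $\bM'$, so the first term in Theorem~\ref{thm:main} cannot be improved in general beyond its constant.
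\end{remark}

\subsection{Bounds for approximately rank-$r$ matrices}

When $\mx{\bM}\le\beta\sqrt r$, we use the estimator
\begin{equation}\label{eq:maxest}
\hM=\argmin_{\mx{\bX}\le\beta\sqrt r}\op{\bH\had\bX-\bB},
\end{equation}
which again satisfies \eqref{eq:fit}. The next bound is that of \cite[Theorem 17]{FNPPW}, with an explicit constant.

\begin{theorem}\label{thm:max}
With probability at least $1-1/n$ over $\bZ$, for all $\bM$ with $\mx{\bM}\le\beta\sqrt r$, the estimator \eqref{eq:maxest} satisfies
\[ \fro{\bH\had(\bM-\hM)}^2\le4\beta\sqrt m\,\Big(\beta r\lambda+2\sigma\mu\sqrt{r\log n}\Big). \]
\end{theorem}

\begin{proof}
If $\bX=\bU\bV^T$, then $\bx\by^T\had\bX=(\bD_\bx\bU)(\bD_\by\bV)^T$ and $\fro{\bD_\bx\bU}\le\|\bx\|_2\|\bU\|_{2,\infty}$. So \eqref{eq:cs} yields
\begin{equation}\label{eq:max}
|\ip{\bA}{\bx\by^T\had\bX}|\le\op{\bA}\,\|\bx\|_2\|\by\|_2\,\mx{\bX}.
\end{equation}
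With $\bA=\bE$, this gives $\op{\bE\had\bM}\le\lambda\beta\sqrt r$. With $\bA=\bQ=\bH\had(\bM-\hM)$ and $\bx\by^T=\bH$, it gives
\[ \fro{\bQ}^2=\ip{\bQ}{\bH\had\bM}-\ip{\bQ}{\bH\had\hM}\le2\beta\sqrt{rm}\,\op{\bQ}. \]
Conclude with \eqref{eq:tri} and \eqref{eq:event}.
\end{proof}

\begin{remark}[Where the constraint goes]\label{rem:constraint}
The statement of \cite[Theorem 17]{FNPPW} constrains the max-norm of $\bH\had\hM$, whereas its proof uses the constraint on $\hM$, as in \eqref{eq:maxest}. The latter is the right reading. To see this, let $\ind{\Omega}$ be the incidence matrix of a projective plane of large order $q$. It has size $d=q^2+q+1$, row and column sums $q+1$, and nontrivial singular values $\sqrt q$. Take $\bH=\frac{q+1}{d}\bJ$, $\bM=\bJ$, $\beta=r=1$ and $\sigma=0$. Then $\op{\bB-\bJ}\le d/\sqrt q$, so any point of the max-norm unit ball nearest to $\bB$ is within $2d/\sqrt q$ of $\bJ$ in operator norm. The printed estimator therefore has error $\gtrsim q^2$, while the printed bound is $O(q^{3/2})$.
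\end{remark}

\section{General Lower Bounds}\label{sec:lower}

From now on $\sigma,\beta>0$, and algorithms may be randomized. We start with the estimation of a single number.

\begin{lemma}\label{lem:scalar}
Let $\theta$ be uniform on $[-a,a]$ and let $\by=\theta\bv+\bz$, where $\bv$ is fixed and $\bz\sim\mathcal N(0,\sigma^2\bI)$ is independent of $\theta$. Let $\hat\theta$ be a function of $\by$ and of randomness independent of $(\theta,\bz)$. Then for all $\delta>0$,
\[ \PR{|\hat\theta-\theta|\le\delta}\le\delta\left(\frac1a+\frac{\|\bv\|_2}{\sigma}\right). \]
\end{lemma}

\begin{proof}
If $\bv=0$, then $\hat\theta$ is independent of $\theta$ and the bound is clear. Otherwise, condition on the extra randomness and on the component of $\bz$ orthogonal to $\bv$. Then $\hat\theta$ is a function of $x=\ip{\by}{\bv}/\|\bv\|_2^2$, which is $\theta$ plus an independent $\mathcal N(0,\sigma^2/\|\bv\|_2^2)$ variable. Let $\varphi$ be the density of that variable. For each $x$, the values of $\theta$ within $\delta$ of $\hat\theta(x)$ form an interval of length $2\delta$. The probability is therefore at most
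\[ \frac{2\delta}{2a}\int_\RR\max_{|\theta|\le a}\varphi(x-\theta)\,dx=\frac\delta a\big(1+2a\varphi(0)\big), \]
and $2\varphi(0)\le\|\bv\|_2/\sigma$.
\end{proof}

The general bound involves the two quantities
\[ m_0=d_1d_2\min_{i,j}W_{ij},\qquad \tau=\frac1{d_1d_2}\sum_{(i,j)\in\Omega}\frac1{W_{ij}}. \]
Note that $\tau\le\mu^2/d_1$ and $\tau\le|\Omega|/m_0$. We read $1/0$ as $\infty$.

\begin{theorem}[Lower bound for every sampling pattern]\label{thm:lower}
Let $1\le r\le d_2$ be an integer. For every algorithm there is a matrix $\bM$ of rank $r$, with $\|\bM\|_\infty\le\beta$ and $\mx{\bM}\le\beta\sqrt r$, such that with probability at least $1/2$,
\[ \fro{\bH\had(\bM-\hM)}\ge\frac1{32}\min\left\{\beta\sqrt{m_0},\ \sigma\sqrt{rd_1/\tau}\right\}. \]
\end{theorem}

\begin{proof}
Choose $r$ disjoint sets of $k=\lfloor d_2/r\rfloor$ columns each, and let the columns of $\bR\in\{0,1\}^{d_2\times r}$ be their indicator vectors. A \emph{cell} is the intersection of one row with one of these sets. There are $N=rd_1$ cells, and $kN\ge d_1d_2/2$. Put $a=\beta\min_{i,j}H_{ij}$, let $\bT\in\RR^{d_1\times r}$ have independent entries uniform on $[-a,a]$, and define
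\[ \bM=\bH^{(-1)}\had(\bT\bR^T)=(\bD_\bh^{-1}\bT)(\bD_\bg^{-1}\bR)^T. \]
Then $\|\bM\|_\infty\le\beta$ and $\mx{\bM}\le\beta\sqrt r$, and $\bM$ has rank $r$ almost surely. On a cell $C$, the matrix $\bH\had\bM$ is constant and equal to one entry $\theta_C$ of $\bT$. Let $\hat\theta_C$ be the average of $\bH\had\hM$ over $C$. By convexity,
\begin{equation}\label{eq:cells}
\fro{\bH\had(\bM-\hM)}^2\ge k\sum_C(\hat\theta_C-\theta_C)^2.
\end{equation}

The observations in $C$ are $\theta_C\bv_C$ plus noise, where $\bv_C=(1/H_{ij})_{(i,j)\in C\cap\Omega}$. All other observations are independent of $\theta_C$ and of this noise. Since $\sum_C\|\bv_C\|_2^2\le\tau d_1d_2\le2\tau kN$, at least $N/2$ cells satisfy $\|\bv_C\|_2^2\le4\tau k$. Call these cells \emph{hard}, and set
\[ \delta=\frac18\min\left\{a,\ \frac{\sigma}{2\sqrt{\tau k}}\right\}. \]
By Lemma~\ref{lem:scalar}, a hard cell has $|\hat\theta_C-\theta_C|\le\delta$ with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ this happens for at most half of the hard cells. In that case \eqref{eq:cells} shows that the error is at least
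\[ \delta\sqrt{kN/4}\ \ge\ \frac1{32}\min\left\{\beta\sqrt{m_0},\ \sigma\sqrt{N/\tau}\right\}. \]
The probability of this event is an average over $\bT$, so it is at least $1/2$ for some fixed $\bT$ of rank $r$.
\end{proof}

Theorem~\ref{thm:lower} can also be applied to a submatrix. One sets $\bM=0$ outside it and treats the observations there as part of the algorithm's randomness.

\section{Case study: when $\lambda$ is small}\label{sec:small}

In this section $\|\bW\|_\infty\le1$ and $\Omega\sim\bW$. We use the scalar Chernoff bound in the following form. If $S$ is a sum of independent $[0,1]$-valued variables and $\EE S\le a$, then $\EE2^S\le\exp(a)$, because $2^x\le1+x$ on $[0,1]$. Hence
\begin{equation}\label{eq:chernoff}
\PR{S\ge t}\le2^{-t}\exp(a),\qquad\text{and in particular}\qquad\PR{S\ge2a}\le\exp(-a/3).
\end{equation}
We state the bounds in terms of $m=\EE|\Omega|$. By the two-sided Chernoff bound, $m/2\le|\Omega|\le2m$ except with probability $2\exp(-m/8)$.

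\subsection{Upper bounds}

\begin{corollary}\label{cor:upper}
Suppose $W_{ij}\ge1/\sqrt{d_1d_2}$ for all $i,j$. With probability at least $1-2/n$ over $\Omega$,
\[ \lambda\le3\sqrt{d_1}\,(\log n+2)\qquad\text{and}\qquad\mu^2\le d_1(3\log n+2). \]
For such $\Omega$, Theorems~\ref{thm:main} and~\ref{thm:max} give normalized errors $\lesssim\varepsilon$ and $\lesssim\sqrt{\beta\varepsilon}$ respectively, where
\[ \varepsilon=(\beta r+\sigma\sqrt r)\sqrt{d_1/m}\,\log n. \]
\end{corollary}

\begin{proof}
We have $1/W_{ij}\le d_1$. So \eqref{eq:chernoff} applies with $a=1$ to each row or column sum of $d_1^{-1}\bW^{(-1)}\had\ind{\Omega}$, and each of these $n$ sums exceeds $3\log n+2$ with probability at most $n^{-2}$.

For $\lambda$, expand $\EE\tr\big((\bE^T\bE)^p\big)$ over closed walks. The entries of $\bE$ are independent and centered, and $\EE|E_{ij}|^k\le W_{ij}^{1-k/2}\le d_1^{k/2-1}$ for $k\ge2$. A walk contributes only if it uses each of its edges at least twice. It then has $q\le p$ distinct edges and contributes at most $d_1^{p-q}$. To specify such a walk, choose its start, the $q$ times at which it takes a new edge, the endpoints of those steps, and one of at most $p$ earlier edges at every other step. Therefore
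\[ \EE\lambda^{2p}\le\sum_{q\le p}d_2\binom{2p}{q}d_1^q\,p^{2p-q}\,d_1^{p-q}\le d_2\,d_1^p\,(p+1)^{2p}. \]
For $p=\lceil\log n\rceil$, Markov's inequality gives $\PR{\lambda>3\sqrt{d_1}(p+1)}\le d_29^{-p}\le1/n$.
\end{proof}

\subsection{Lower bounds}

\begin{corollary}\label{cor:lower}
With probability at least $1-\exp(-m_0/3)$ over $\Omega$, the following hold for every algorithm.
\begin{enumerate}
\item[(a)] For each integer $1\le r\le d_2$, there is a rank-$r$ matrix with $\|\bM\|_\infty\le\beta$ on which, with probability at least $1/2$, the normalized error is
\[ \gtrsim\ \min\Big\{\beta\sqrt{m_0/m},\ \sigma\sqrt{rd_1/m}\Big\}. \]
\item[(b)] Suppose $\bW$ is flat and $s_*=(\beta/\sigma)\sqrt{rm/d_1}$ lies in $[1,d_2]$. There is a matrix with $\mx{\bM}\le\beta\sqrt r$ on which, with probability at least $1/2$, the normalized error is
\[ \gtrsim\ \sqrt{\beta\sigma}\,(rd_1/m)^{1/4}. \]
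\end{enumerate}
\end{corollary}

\begin{proof}
The variable $m_0\tau$ has mean $m_0$ and is a sum of independent $[0,1]$-valued terms. By \eqref{eq:chernoff}, $\tau\le2$ with the stated probability, and Theorem~\ref{thm:lower} gives (a). For (b), apply that theorem with $s=\lfloor s_*\rfloor$ in place of $r$ and $\beta\sqrt{r/s}$ in place of $\beta$. Since $m_0\asymp m$, the normalized error is $\gtrsim\min\{\beta\sqrt{r/s},\ \sigma\sqrt{sd_1/m}\}$. Both terms have the claimed order, as $s\asymp s_*$.
\end{proof}

If $\bW$ is flat, then $m_0\asymp m$. If $W_{ij}\ge1/\sqrt{d_1d_2}$, then $m_0\ge\sqrt{d_1d_2}$. So (a) gives the rates of \cite[Lemma 28 and Theorem 29]{FNPPW} without their logarithms, and (b) gives the lower bound of \cite[Theorems 14 and 30]{FNPPW}.

\begin{remark}[Differences from the printed statements]\label{rem:diff}
(i) We have not tracked the numerical constants of \cite[Theorem 26]{FNPPW}. The noise term of \cite[Theorem 27]{FNPPW} is printed with $\log^{1/4}n$. The estimate of $\mu$ used there, like ours, gives $\log^{1/2}n$, and we claim only the latter.

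(ii) The condition $s_*\ge1$ is implicit in the proof of \cite[Theorem 30]{FNPPW}. Some such condition is needed, since the estimate $\hM=0$ has normalized error at most $\beta\sqrt r$ however large $\sigma$ is.

(iii) For weights that are not flat, \cite[Theorem 29]{FNPPW} is printed with failure probability $\exp(-Cm)$. Its proof gives the total weight of a flat submatrix in place of $m$, as does Corollary~\ref{cor:lower} applied to that submatrix. The exponent $m$ cannot be attained in general. For large $q$, take $d_1=q^{10}$, $d_2=q^8$ and $r=\beta=\sigma=1$, with weight $1$ on $q^8$ rows and weight $q^{-5}$ on the others. The heavy rows are fully observed, so Theorem~\ref{thm:main} recovers them with squared error $O(q^8\log q)$. Apply Corollary~\ref{cor:upper} to the light rows with the auxiliary weight $q^{-3}$. It provides a fixed set $\Omega_0$ of at most $2q^{15}$ entries from which they can be recovered with squared $\bW$-weighted error $O(q^8\log^2q)$. This is below the asserted order $q^9/\log^3q$, and yet $\PR{\Omega\supseteq\Omega_0}\ge\exp(-10q^{15}\log q)$ while $m\ge q^{16}$.
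\end{remark}

\section{Case study: when $\lambda$ is large}\label{sec:large}

Let $\ind{\Omega}$ be the adjacency matrix of a connected undirected graph on $d\ge2$ vertices. Let $\lambda_1$ be its largest eigenvalue, with positive unit eigenvector $\bv_1$, and put $\bW=\lambda_1\bv_1\bv_1^T$. We assume that $\bv_1$ is flat. Then $W_{ij}\asymp\lambda_1/d$ and $m\asymp\lambda_1d$.

\subsection{Upper bound}

Here we follow \cite[Theorem 33]{FNPPW}. The equation $\ind{\Omega}\bv_1=\lambda_1\bv_1$ shows that all degrees are $\asymp\lambda_1$, so $\mu^2\asymp d$. If $\lambda_2$ is the second eigenvalue in absolute value, then $\bE=\bD_\bh^{-1}(\ind{\Omega}-\bW)\bD_\bg^{-1}$ gives $\lambda\lesssim|\lambda_2|\sqrt{d/\lambda_1}$. Theorem~\ref{thm:main} therefore bounds the normalized error, for $\|\bM\|_\infty\le\beta$, by a constant times
\[ \beta r\,\frac{|\lambda_2|}{\lambda_1}+\sigma\sqrt{\frac{r\log d}{\lambda_1}}. \]

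\subsection{Lower bound}

The next result improves the first term of the bound from \cite[Theorem 34]{FNPPW}, listed in Section~\ref{sec:results}, by a factor $\sqrt{r\log d}$. As in that proof, we cut the graph according to the signs of a second eigenvector.

\begin{corollary}
Let $\bv_2\perp\bv_1$ be a flat unit eigenvector of $\ind{\Omega}$ with eigenvalue $\lambda_2$, and let $1\le r\le d$ be an integer. For every algorithm there is a matrix of rank at most $r$ with $\|\bM\|_\infty\le\beta$ on which, with probability at least $1/2$, the normalized error is
\[ \gtrsim\ \min\left\{\beta,\ \sigma\sqrt{\frac r{\lambda_1-\lambda_2}}\right\}. \]
\end{corollary}

\begin{proof}
Let $S$ and $T$ be the sets on which $\bv_2$ is positive and negative. Flatness and orthogonality give $|S|\asymp|T|\asymp d$. If $\bx$ is the entrywise absolute value of $\bv_2$, then
\[ \lambda_1\ge\bx^T\ind{\Omega}\bx=\lambda_2+4\sum_{(i,j)\in\Omega\cap(S\times T)}x_ix_j. \]
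As $x_ix_j\asymp1/d$, it follows that $|\Omega\cap(S\times T)|\lesssim d(\lambda_1-\lambda_2)$. The submatrix on $S\times T$ thus has $m_0\asymp\lambda_1d$ and $\tau\lesssim(\lambda_1-\lambda_2)/\lambda_1$. Apply Theorem~\ref{thm:lower} to it with rank $\min\{r,|S|,|T|\}\asymp r$, and divide by $\sqrt m\asymp\sqrt{\lambda_1d}$.
\end{proof}

\end{document}
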